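# A Short Common Convergence Proof for Three Approximate Versions of the ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckstein and Yao proposed three versions of the alternating direction method of multipliers (ADMM) that accept a subproblem solution on the evidence of a subgradient. One has summable errors, one has relative errors and an auxiliary sequence, and one comes from Douglas-Rachford splitting. We prove that all three converge by one elementary argument. We write the methods as a single recursion and show that the monotonicity terms discarded in the original analysis are summable. Convergence of the multipliers, feasibility and optimality then follow from the subgradient inequality. The proof uses no conjugate duality, no splitting operator and no earlier convergence theorem. It also removes a hypothesis from the summable-error result.

## 1 Introduction

Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ be closed, proper and convex, and let $M$ be an $m\times n$ matrix. For the problem

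$$\min\,\{f(x)+g(z) \mid Mx=z\}, \tag{P}$$

the ADMM with penalty parameter $c>0$ is

$$x^{k+1}\in\arg\min_x\left\{f(x)+\langle p^k,Mx\rangle+\tfrac c2\|Mx-z^k\|^2\right\} \tag{1}$$

$$z^{k+1}\in\arg\min_z\left\{g(z)-\langle p^k,z\rangle+\tfrac c2\|Mx^{k+1}-z\|^2\right\} \tag{2}$$

$$p^{k+1}=p^k+c(Mx^{k+1}-z^{k+1}). \tag{3}$$

The main result of Eckstein and Yao [10], published in two parts as [11, 12], is that three inexact forms of this method converge. In the two general forms, the iterates are asymptotically feasible and optimal and the multipliers approach a dual solution, whatever the rank of $M$. The third form has $M=I$ and extends to maximal monotone operators, and all of its iterates converge. We cite their results by the numbering of [10].

The original proofs take two separate routes. The two general methods have error criteria adapted from [7] and [9]. Their analysis uses a parametric conjugate duality framework, a Fejér computation for each criterion, a comparison of consecutive $z$ steps, two semicontinuity arguments, and a lemma of Alves and Svaiter [3]. The third method is obtained by applying the convergence theorem of Solodov and Svaiter [18] to the Douglas-Rachford (DR) splitting operator of [8].

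The related work known to us treats one type of criterion at a time. Xie, Liao and Yang [20] also study relative criteria for both subproblems. Adona, Gonçalves and Melo [1] obtain complexity bounds from a hybrid proximal extragradient framework when the second subproblem is exact. Alves, Lorenz and Naldi [2] recover the DR method, in Hilbert space, from a preconditioned framework of the same kind. Eckstein and Yu [13] follow the parametric duality route for the non-alternating method. For exact iterations there are direct proofs, such as [5, 6, 19].

Our proof rests on two observations. First, if $z^k$ is paired with $x^{k+1}$ rather than $x^k$, the DR method is the ordinary inexact ADMM with two errors that cancel. One identity therefore serves all three methods. Second, the monotonicity terms in this identity are summable for every KKT point. Because they tend to zero, every limit point of $\{p^k\}$ is a dual solution. Because they are summable, there is only one such limit point. Feasibility is then immediate from (3). Section 2 sets up the common recursion, Section 3 contains the whole convergence proof, and Section 4 checks the concrete algorithms and their inner loops.

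The individual calculations have well-known sources. Lemma 3 is the classical DR computation [15, 19] with errors included, and the exchange of blocks between primal DR splitting and the exact ADMM is discussed in [21]. In Lemma 4, the telescoping auxiliary sequence is due to Eckstein and Silva [9], and the last estimate is essentially that of [18]. Proposition 5 adapts the usual proof that subdifferentials are paramonotone [14], a property applied to splitting methods in [4]. It compares two limit points in the spirit of Opial [16] and of [3], and bounds the objective on both sides as in [5, 6]. Our contribution is the common recursion and the shorter route through these calculations.

To cover DR splitting, we work with maximal monotone operators $A$ on $\mathbb R^n$ and $B$ on $\mathbb R^m$. We call $A=\partial f$, $B=\partial g$ the *convex case*. The following assumption is in force throughout.

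**Assumption 1.** *There is a KKT point, meaning a triple $(x^*,z^*,p^*)$ with*

$$-M^\top p^*\in A(x^*)\qquad p^*\in B(z^*)\qquad Mx^*=z^*.$$

The dual of (P) is to maximize $q(p)=\inf_{x,z}\{f(x)+g(z)+\langle p,Mx-z\rangle\}$. In the convex case, every KKT point has $q(p^*)=f(x^*)+g(z^*)$, so $(x^*,z^*)$ solves (P) and $p^*$ solves the dual.

## 2 Formalizing the Three Approximation Criteria

Let $y_1^{k+1}$ and $y_2^{k+1}$ be subgradients of the minimands in (1) and (2) at approximate solutions $x^{k+1}$ and $z^{k+1}$, and put

$$r^k=Mx^{k+1}-z^k.$$

By the sum rule [17, Theorem 23.8] and (3), we have for all $k\ge1$ that

$$a^{k+1}:=y_1^{k+1}-M^\top(p^k+cr^k)\in A(x^{k+1})\qquad\quad b^k:=y_2^k+p^k\in B(z^k). \tag{4}$$

We study arbitrary sequences that satisfy (3), (4) and one of the following three criteria for all $k\geq 1$. Fix $\sigma\in[0,1)$, and write

$$\mathbf x^k=(x^k,z^k)\qquad \mathbf y^k=(y_1^k,y_2^k)\qquad H(w,x,y)=\tfrac2c|\langle w-x,y\rangle|+\|y\|^2.$$

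The *summable* criterion is

$$\sum_{k\ge1}\Big[(1+\|x^{k+1}\|)\|y_1^{k+1}\|+(1+\|z^k\|)\|y_2^k\|\Big]<\infty. \tag{S}$$

The *relative* criterion uses an auxiliary sequence $\mathbf w^k=(w_1^k,w_2^k)$ with an arbitrary starting point:

$$H(\mathbf w^k,\mathbf x^{k+1},\mathbf y^{k+1})\le\sigma\|r^k\|^2\qquad\quad \mathbf w^{k+1}=\mathbf w^k-c\,\mathbf y^{k+1}. \tag{R}$$

This is [10, (95) and (97)], indexed as in the proof of Proposition 28 there. The *Douglas-Rachford* criterion, whose name is justified in Section 4.3, is

$$M=I\qquad\quad y_1^{k+1}=-y_2^k\qquad\quad \|y_2^k\|\le\sigma\|y_2^k+cr^k\|. \tag{DR}$$

We need two standard facts.

**Lemma 2.**

1. *If $b\in B(z)$ and $b'\in B(z')$, then*
$$\|b-b'\|^2+c^2\|z-z'\|^2\le\|(b+cz)-(b'+cz')\|^2.$$
*Hence a sequence of pairs $(z,b)$ in the graph of $B$ is bounded if $b+cz$ is bounded, and converges if $b+cz$ converges. The same holds for $A$.*

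2. *Suppose that a sequence of tuples $(x,z,p,y_1,y_2)$ satisfies*
$$y_1-M^\top\big(p+c(Mx-z)\big)\in A(x)\qquad\quad y_2+p\in B(z), \tag{5}$$
*and that $y_1$, $y_2$ and $Mx-z$ tend to zero. Then every limit point of $(x,z,p)$ is a KKT point.*

*Proof.* For the first part, expand the right-hand side: the cross term is nonnegative by monotonicity. The second part holds because maximal monotone operators have closed graphs. $\square$

## 3 Convergence Derived from Summable Monotonicity Gaps

### 3.1 An estimate common to the three criteria

Given a KKT point $(x^*,z^*,p^*)$, let $a^*=-M^\top p^*$ and $u^k=p^k-p^*+c(z^k-z^*)$. Define the *gaps*

$$\phi_k=\langle a^k-a^*,x^k-x^*\rangle\qquad\quad \psi_k=\langle b^k-p^*,z^k-z^*\rangle,$$

which are nonnegative by monotonicity, and the error terms

$$\xi_k=\langle y_1^k,x^k-x^*\rangle\qquad\quad \eta_k=\langle y_2^k,z^k-z^*\rangle.$$

**Lemma 3.** *Under (3) and (4), for all $k\ge1$,*

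$$\|u^{k+1}\|^2+c^2\|r^k\|^2+2c(\phi_{k+1}+\psi_k)=\|u^k\|^2+2c(\xi_{k+1}+\eta_k). \tag{6}$$

*Proof.* Since $M(x^{k+1}-x^*)=z^k-z^*+r^k$, the definitions give

$$\phi_{k+1}-\xi_{k+1}=-\langle p^k-p^*+cr^k,\;z^k-z^*+r^k\rangle\qquad\quad \psi_k-\eta_k=\langle p^k-p^*,z^k-z^*\rangle.$$

These add up to $-\langle u^k,r^k\rangle-c\|r^k\|^2$. By (3) we have $u^{k+1}=u^k+cr^k$, and expanding $\|u^{k+1}\|^2$ gives (6). $\square$

**Lemma 4.** *Suppose that (3), (4) and one of (S), (R), (DR) hold. Then $\sum_k\|r^k\|^2<\infty$, $\mathbf y^k\to0$, and $\{z^k\}$ and $\{p^k\}$ are bounded. For every KKT point, $\{\phi_k\}$ and $\{\psi_k\}$ are summable.*

*Proof.* Summing (6) yields

$$D_N+2c\sum_{k=1}^N(\phi_{k+1}+\psi_k)=\|u^1\|^2+E_N, \tag{7}$$

where $D_N=\|u^{N+1}\|^2+c^2\sum_{k=1}^N\|r^k\|^2$ and $E_N=2c\sum_{k=1}^N(\xi_{k+1}+\eta_k)$. We claim that $E_N\le C+\theta D_N$ for some constants $C$ and $\theta<1$.

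Under (S), the error terms are absolutely summable, so we may take $\theta=0$.

Under (R), let $\mathbf x^*=(x^*,z^*)$. Expanding $\|\mathbf w^k-c\,\mathbf y^{k+1}-\mathbf x^*\|^2$ gives

$$2c(\xi_{k+1}+\eta_{k+1})\le\|\mathbf w^k-\mathbf x^*\|^2-\|\mathbf w^{k+1}-\mathbf x^*\|^2+\sigma c^2\|r^k\|^2 .$$

Summing, we get $E_N\le\|\mathbf w^1-\mathbf x^*\|^2+2c\eta_1-2c\eta_{N+1}+\sigma c^2\sum_{k=1}^N\|r^k\|^2$. Since $\psi_{N+1}\ge0$,

$$-2c\eta_{N+1}\le2c\langle p^{N+1}-p^*,z^{N+1}-z^*\rangle\le\tfrac12\|u^{N+1}\|^2,$$

so we may take $\theta=\max\{\sigma,\tfrac12\}$.

Under (DR), we have $x^*=z^*$, and so $\xi_{k+1}+\eta_k=-\langle y_2^k,r^k\rangle$. Put $d=y_2^k+cr^k$. Then $\|y_2^k\|\le\sigma\|d\|$ and $c\|r^k\|\le(1+\sigma)\|d\|$, whence

$$2c(\xi_{k+1}+\eta_k)=c^2\|r^k\|^2+\|y_2^k\|^2-\|d\|^2\le c^2\|r^k\|^2-(1-\sigma^2)\|d\|^2\le\tfrac{2\sigma}{1+\sigma}\,c^2\|r^k\|^2. \tag{8}$$

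Here we may take $\theta=2\sigma/(1+\sigma)$, and the claim is proved.

It follows from (7) that $\{u^k\}$ is bounded and that $\|r^k\|^2$, $\phi_k$ and $\psi_k$ are summable. As $r^k\to0$, each criterion forces $\mathbf y^k\to0$. Thus $b^k+cz^k=u^k+y_2^k+p^*+cz^*$ is bounded. By Lemma 2(1), so are $z^k$ and $p^k=b^k-y_2^k$. $\square$

### 3.2 The main convergence result

**Proposition 5.** *Suppose that Assumption 1, (3) and (4) hold.*

1. *In the convex case, under any of (S), (R) or (DR), the sequence $\{p^k\}$ converges to a dual solution, $\{z^k\}$ and $\{Mx^k\}$ are bounded, and*
$$Mx^k-z^k\to0\qquad\quad f(x^k)+g(z^k)\to f(x^*)+g(z^*).$$
*If $\bar x$ is any limit point of $\{x^k\}$, then $(\bar x,M\bar x,\lim_k p^k)$ is a KKT point. In particular, all limit points of $\{(x^k,z^k,p^k)\}$ are KKT points.*

2. *Under (DR), for arbitrary maximal monotone $A$ and $B$, the sequence $\{(x^k,z^k,p^k)\}$ converges to a KKT point.*

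*Proof.* Fix a KKT point $(x^*,z^*,p^*)$. We prove the first part in three steps.

*Step 1: for every limit point $\bar p$ of $\{p^k\}$, the triple $(x^*,z^*,\bar p)$ is a KKT point.* The subgradient inequalities for $a^*$, $a^k$, $p^*$ and $b^k$ give

$$\begin{aligned}0&\le f(x^k)-f(x^*)-\langle a^*,x^k-x^*\rangle\le\phi_k\\ 0&\le g(z^k)-g(z^*)-\langle p^*,z^k-z^*\rangle\le\psi_k.\end{aligned} \tag{9}$$

By the lower bounds, we have for all $x$ and $z$ that

$$\begin{aligned}f(x)&\ge f(x^k)+\langle a^k,x-x^k\rangle\ge f(x^*)+\langle a^k,x-x^*\rangle-\phi_k\\ g(z)&\ge g(z^k)+\langle b^k,z-z^k\rangle\ge g(z^*)+\langle b^k,z-z^*\rangle-\psi_k.\end{aligned}$$

Along a subsequence on which $p^k\to\bar p$, Lemma 4 and (4) give $a^{k+1}\to-M^\top\bar p$ and $b^k\to\bar p$. Since the gaps tend to zero, we obtain $-M^\top\bar p\in\partial f(x^*)$ and $\bar p\in\partial g(z^*)$.

*Step 2: $\{p^k\}$ converges.* Let $p'$ and $p''$ be limit points of this bounded sequence. By Step 1 and Lemma 4, $\phi_k+\psi_k$ is summable for both $(x^*,z^*,p')$ and $(x^*,z^*,p'')$. The difference between its values for these two KKT points is

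$$\langle p'-p'',Mx^k-z^k\rangle=\tfrac1c\langle p'-p'',p^k-p^{k-1}\rangle .$$

This telescopes, so $\langle p'-p'',p^k\rangle$ converges. Its limit equals both $\langle p'-p'',p'\rangle$ and $\langle p'-p'',p''\rangle$, and therefore $p'=p''$. Thus $p^k$ tends to some $p^\infty$, which is a dual solution by Step 1.

*Step 3: the primal claims.* By (3), $Mx^k-z^k=(p^k-p^{k-1})/c\to0$. Since $\{z^k\}$ is bounded, so is $\{Mx^k\}$. Adding the two lines of (9) gives

$$0\le f(x^k)+g(z^k)-f(x^*)-g(z^*)+\langle p^*,Mx^k-z^k\rangle\le\phi_k+\psi_k\to0,$$

which proves convergence of the objective values. Finally, $a^k\to-M^\top p^\infty$ and $b^k\to p^\infty$, so the claim about limit points follows from the closedness of the graphs of $\partial f$ and $\partial g$.

We turn to the second part. Here $x^{k+1}=z^k+r^k$, so $\{(x^{k+1},z^k,p^k)\}$ is bounded. By Lemma 2(2), we may take $(x^*,z^*,p^*)$ to be one of its limit points. Then $\|u^k\|$ tends to zero along a subsequence, and it is nonincreasing by (6) and (8). Hence $u^k\to0$, and $b^k+cz^k\to p^*+cz^*$. Lemma 2(1) gives $(z^k,b^k)\to(z^*,p^*)$, so $p^k\to p^*$ and $x^k\to z^*=x^*$. $\square$

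**Remark:** The first part contains Propositions 26, 27, 30 and 32 of [10]. Under summable errors, Proposition 26 obtains convergence of $\{p^k\}$ only when $\{x^k\}$ has a limit point. That hypothesis is not needed here.

## 4 Complete Forms of the Algorithms

It remains to check that the algorithms of [10] meet our criteria, and to treat inner loops that never end. As in [10], a solver for (1) produces a sequence of *trials* $(x,y_1)$, where $y_1$ is a subgradient of the minimand at $x$ and $y_1\to0$. A solver for (2) likewise produces trials $(z,y_2)$. We suppress the trial index.

With each $z$ trial we associate the multiplier

$$p=p^k+c(Mx^{k+1}-z). \tag{10}$$

Then $y_2+p\in B(z)$ and $y_2+p+cz\to p^k+cMx^{k+1}$, so the $z$ trials converge by Lemma 2(1).

### 4.1 The algorithm with summable errors

Algorithm 4.3.1 of [10] uses constants $\beta_1,\beta_2>0$ and positive summable sequences $\{\epsilon_k\}$ and $\{\epsilon_k'\}$. In iteration $k$, it stops the two solvers when, respectively,

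$$\max\{\beta_1,\|x\|\}\,\|y_1\|\le\epsilon_{k+1}\qquad\quad \max\{\beta_2,\|z\|\}\,\|y_2\|\le\epsilon'_{k+1}.$$

These tests imply (S), so Proposition 5(1) applies. Each test is eventually passed if the trials are bounded. This is automatic for $z$, and is assumed for $x$ in [10, Lemma 20].

### 4.2 The algorithms with relative errors

Algorithm 4.5.1 of [10] solves (2) exactly, so that $y_2^k=0$. It stops the $x$ solver when

$$H(w_1^k,x,y_1)\le\sigma\|Mx-z^k\|^2,$$

and sets $w_1^{k+1}=w_1^k-cy_1^{k+1}$. The next result corresponds to [10, Proposition 33].

**Proposition 6.** *If every inner loop of this algorithm ends, the conclusions of Proposition 5(1) hold. Suppose instead that the loop in iteration $k$ never ends, that $\sigma>0$, and that $p^k\in\partial g(z^k)$, which is automatic for $k\ge1$. Then $(\bar x,z^k,p^k)$ is a KKT point for every limit point $\bar x$ of the trials.*

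*Proof.* In the first case (R) holds. In the second, pass to a subsequence of trials with $x\to\bar x$. Then $H(w_1^k,x,y_1)\to0$, and the failure of the test forces $Mx-z^k\to0$. Now apply Lemma 2(2) with $y_2=0$. $\square$

When both subproblems are inexact, the method takes the following form. We index $w_1^k$ and $y_1^k$ as in [10, (107)].

---

**Algorithm 4.2.1** Both minimizations inexact [10, Algorithm 4.6.1]

Choose $\sigma,\tau,\alpha\in(0,1)$, $\beta,\gamma>0$, and points $x^1,w_1^1,z^0,p^0,w_2^0$ with $r^0\ne0$. For $k=0,1,\dots$, set $t=0$ and proceed as follows:

1. Advance the $z$ solver, with data $(p^k,x^{k+1})$, until $H(w_2^k,z,y_2)\le\alpha^t(1-\tau)\sigma\|r^k\|^2$. Define $p$ by (10).
2. Run the $x$ solver, with data $(p,z)$, until one of two exits applies:
   - *Accept:* if $H(w_1^{k+1},x,y_1)<\tau\sigma\|Mx-z\|^2$, go to step 3.
   - *Retry:* otherwise, if $\|y_1\|^2\le\beta\|y_2\|^2$ and $\|Mx-z\|^2\le\gamma\|y_2\|^2$, increase $t$ by one and return to step 1.
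3. Set $(x^{k+2},y_1^{k+2},z^{k+1},y_2^{k+1},p^{k+1})=(x,y_1,z,y_2,p)$, $\;w_1^{k+2}=w_1^{k+1}-cy_1$ and $w_2^{k+1}=w_2^k-cy_2$.

---

The next result corresponds to [10, Proposition 39], but does not need the bounded trials assumed there.

**Proposition 7.** *Algorithm 4.2.1 behaves in one of three ways:*

1. *It performs infinitely many outer iterations, and the conclusions of Proposition 5(1) hold.*
2. *Some execution of step 2 never ends, and every limit point of its triples $(x,z,p)$ is a KKT point.*
3. *Some outer iteration retries infinitely often, and every limit point of the triples $(x,z,p)$ at the retries is a KKT point.*

*Proof.* The initialization and the strict acceptance test ensure that $r^k\ne0$. Since the $z$ trials converge, $H(w_2^k,z,y_2)\to0$, so step 1 always ends. The three cases are therefore exhaustive. All tuples examined in step 2 satisfy (5).

In the first case, adding the acceptance test of iteration $k-1$ to the last step 1 test of iteration $k$ gives (R) for $k\ge1$.

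In the second case, pass to a convergent subsequence of trials. The failure to accept forces $Mx-z\to0$, as in Proposition 6. The failure to retry then forces $y_2=0$, and Lemma 2(2) applies.

In the third case, $\alpha^t\to0$ gives $y_2\to0$. The retry conditions then give $y_1\to0$ and $Mx-z\to0$, and Lemma 2(2) applies again. $\square$

### 4.3 The algorithms derived from Douglas-Rachford splitting

Let $M=I$, so that Assumption 1 says that $A+B$ has a zero. We restate Algorithm 3.3.1 of [10], writing $x^{k+1},z^k,p^k,1/c$ for the quantities called $r^k,s^k,b^k,\gamma$ there.

---

**Algorithm 4.3.1** Relative-error DR splitting [10, Algorithm 3.3.1]

Choose $\sigma\in[0,1)$ and points $x^1,z^0,p^0$. For $k=0,1,\dots$, proceed as follows:

1. Take the next trial $(z,b)$, with $b\in B(z)$, from a procedure for which $b+cz\to p^k+cx^{k+1}$.
2. Find $x$ and $a\in A(x)$ with $a+cx=cz-b$.
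3. If $\|b+cz-p^k-cx^{k+1}\|>\sigma\|b+cx-p^k-cx^{k+1}\|$, return to step 1.
4. Set $z^{k+1}=z$, $\;x^{k+2}=x$ and $p^{k+1}=p^k+c(x^{k+1}-z)$.

---

The partially inexact ADMM of [10, Algorithm 3.4.1] is the case $A=\partial g$, $B=\partial f$. Its iterates $(x^k,z^k,p^k)$ are our $(z^k,x^{k+1},-p^k)$, and its trial multiplier is $-b$. Its subproblem subgradient is $b+cz-p^k-cx^{k+1}$, and step 2 is the optimality condition for its exact minimization. The next result thus covers both Propositions 11 and 12 of [10].

**Proposition 8.** *If every inner loop of Algorithm 4.3.1 ends, then $(x^k,z^k,p^k)$ converges to a KKT point. If $\sigma>0$ and some inner loop never ends, then its trials $(x,z,b)$ converge to a KKT point $(x^*,x^*,p^*)$, and $a\to-p^*$.*

*Proof.* For each trial, define $p$ by (10) and put $y_2=b-p$ and $y_1=-y_2$. Then $b=y_2+p$ and $a=y_1-p-c(x-z)$, so (5) holds. The trial is accepted exactly when

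$$\|y_2\|\le\sigma\|y_2+c(x-z)\|.$$

Accepted trials therefore satisfy (3), (4) and (DR), and the first claim is Proposition 5(2).

In an infinite inner loop we have $y_2\to0$, and the failure of the test forces $x-z\to0$. By Lemma 2(1), $(z,b)$ converges, and hence so does $(x,z,p)$. The limit is a KKT point $(x^*,x^*,p^*)$ by Lemma 2(2). Finally, $b=y_2+p\to p^*$ and $a=-b-c(x-z)\to-p^*$. $\square$

**Remark:** Our statements about infinite inner loops carry two provisos that are not stated in [10], and neither can be dropped.

First, if $\sigma=0$, a solver that never returns a zero error loops forever, however far the current iterate is from a solution.

Second, Proposition 6 needs $p^0\in\partial g(z^0)$ if the very first loop is infinite. Take $m=n=M=c=1$, $f(x)=x^2/2$, $g(z)=(z-1)^2/2$ and $p^0=z^0=w_1^0=0$. The trials $(x,y_1)=(1/l,2/l)$, for $l=1,2,\dots$, all fail the test because $8/l^2>\sigma/l^2$. Their limit gives the triple $(0,0,0)$, which is not a KKT point.

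Proposition 5 needs neither proviso.
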